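\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\I}{^{\mathrm{I}}}
\newcommand{\II}{^{\mathrm{II}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\para}{\mathbin{\parallel}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp capital bounds for merging of opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the cumulative Hellinger distance between two forecasters is finite, unbounded gains from betting against one of them can be turned into unbounded gains against the other. Vovk proved this and asked for a quantitative version. We show that there is none in terms of the capital and the distance alone, but that there is one in terms of the number of times the capital doubles, and we find its optimal constants. Given a bound on the jumps of the capital, we also find the optimal rate of conversion to first order. Our strategies are explicit and extend to forecasts that are sets of probability measures.
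\end{abstract}

\section{Introduction}

Forecasters who are not refuted by the data must come to agree. For forecasts of the whole future this was shown by \citet{BD}. For one-step-ahead forecasts the relevant kind of agreement is convergence of the series of Hellinger distances, as found by \citet{Kak} for product measures and by \citet{KLS} in general. Versions for individual random sequences are due to \citet{V87} and \citet{Fuj}. \citet{V09} transferred the result to game-theoretic probability, where a forecaster is refuted by a gambler who makes a fortune betting against him.

Vovk's main theorem has two parts. If the series diverges, at least one forecaster can be refuted. If it converges, a refutation of one forecaster can be converted into a refutation of the other. The first part comes with an exact non-asymptotic form. The second comes with such a form only for stronger divergences, such as $\chi^2$, which may be infinite when the Hellinger distance is tiny. Whether it has a quantitative form for the Hellinger distance, or the $\alpha$-divergences equivalent to it, is posed as an open problem at the end of Sect.~4 of that paper.

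Later work includes the exposition in \citet[Sect.~10.7]{SV}, versions for other loss functions \citep{DV} and for long-term forecasts \citep{V23}, and characterizations of randomness through merging \citep{HWZ}. As far as we know, the problem has remained open. The closest measure-theoretic results are the criteria of contiguity of \citet{OZ} and \citet{LPS}, which supplement the Hellinger sum by a condition on the largest one-step likelihood ratio; see also \citet[Chapter~V]{JS}. The approximate chain rule for the Hellinger distance (see \citealt{FHQR}) needs no such condition, but it is a bound on average and does not concern the growth of capital.

This paper settles the problem. Theorem~\ref{thm:main} is a non-asymptotic form of the second part of Vovk's theorem. It has no assumptions about likelihood ratios, and its constants are optimal. Theorem~\ref{thm:rate} determines, to first order, how much capital can be guaranteed. Theorem~\ref{thm:sets} extends both parts to sets of probability measures, and shows that our condition for conversion is then necessary as well as sufficient.

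Our strategies bet on a bounded transform of the other gambler's move. Bounded transforms of likelihood ratios are a classical tool of robust testing \citep{Hub,BBS}, and \citet{SR} use them to build supermartingales for total variation neighbourhoods. Transforms of the record capital against a single forecaster were studied by \citet{Dawid}. Proving a sharp inequality by finding its extremal potential function is the method of \citet{Bur}.

\section{Number of doublings as measure of success}\label{sec:main}

We use the protocol of \citet{V09}. The observations lie in a measurable space $\Omega$, and $0\infty:=0$. A \emph{bet against} a probability measure $P$ on $\Omega$ is a measurable $f:\Omega\to[0,\infty]$ with $\int f\,\dd P=1$.

\medskip
\noindent\textsc{Competitive testing protocol}

\noindent Both Sceptics start with unit capital, $\K\I_0=\K\II_0=1$.\\
FOR $n=1,2,\dots$:\\
\hspace*{1.5em}Forecasters I and II choose probability measures $P\I_n$ and $P\II_n$ on $\Omega$.\\
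\hspace*{1.5em}Sceptic II chooses a bet $f\II_n$ against $P\II_n$.\\
\hspace*{1.5em}Sceptic I chooses a bet $f\I_n$ against $P\I_n$.\\
\hspace*{1.5em}Reality chooses $\omega_n\in\Omega$.\\
\hspace*{1.5em}$\K\I_n:=\K\I_{n-1}f\I_n(\omega_n)$ and $\K\II_n:=\K\II_{n-1}f\II_n(\omega_n)$.\\
END FOR
\medskip

\noindent All players see all earlier moves. Throughout, $\alpha\in(-1,1)$. If $P$ and $Q$ have densities $p$ and $q$ with respect to a measure $\mu$, their $\alpha$-divergence is
\[
 D^{(\alpha)}(P\para Q):=\frac{4}{1-\alpha^2}\left(1-\int p^{\frac{1-\alpha}2}q^{\frac{1+\alpha}2}\,\dd\mu\right).
\]
The \emph{Hellinger distance} is $D^{(0)}=2\int(\sqrt p-\sqrt q)^2\,\dd\mu$. A monotonicity lemma of Fujiwara (reproduced as Lemma~2 in \citealt{V09}) gives
\begin{equation}\label{eq:compare}
 (1-|\alpha|)D^{(\alpha)}\le D^{(0)}\le(1+|\alpha|)D^{(\alpha)}.
\end{equation}
We write
\[
 H_N=H^{(\alpha)}_N:=\sum_{n=1}^N D^{(\alpha)}(P\I_n\para P\II_n).
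\]
Forecaster II is \emph{timid} if $P\I_n\ll P\II_n$ for all $n$. Part~2 of Vovk's Theorem~1a states that Sceptic I can guarantee $\K\I_N\to\infty$ on all plays where $H_\infty<\infty$, $\K\II_N\to\infty$, and Forecaster II is timid. The open problem asks for a lower bound on the growth of $\K\I_N$ in terms of $\K\II_N$ and $H_N$.

Taken literally, it has a negative answer. The reason is the one that necessitates the extra condition in the contiguity criteria.

\begin{proposition}\label{prop:no}
Let $\Omega=\{0,1\}$, $\epsilon>0$, and let $F:[1,\infty)\to[1,\infty)$ tend to infinity. Sceptic I's opponents can play, with strictly positive forecasts, so that $H_\infty\le\epsilon$, $\K\II_N\to\infty$, and $\K\I_N\le F(\K\II_N)$ for all $N$.
\end{proposition}

\begin{proof}
Let $P\I_n\{1\}=p_n$ and $P\II_n\{1\}=q_n$, where $0<q_n\le p_n<1$. Sceptic II stakes everything on $1$, and Reality always chooses $1$. A weighted geometric mean of two densities is at least their minimum, so with $B:=4/(1-\alpha^2)$ we have
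\begin{equation}\label{eq:allin}
 \K\II_N=\prod_{n=1}^N\frac1{q_n},\qquad
 \K\I_N\le\prod_{n=1}^N\frac1{p_n},\qquad
 H_N\le B\sum_{n=1}^N(p_n-q_n).
\end{equation}
Choose $p_n$ with $\sum_np_n\le\epsilon/B$. Then choose $q_1,q_2,\dots$ in turn so small that $F(\prod_{n\le N}1/q_n)\ge\prod_{n\le N}1/p_n$ for all $N$.
\end{proof}

So one huge gain of Sceptic II may be worth no more to Sceptic I than a moderate one, and we should count the gains instead of multiplying them. Fix $c>1$ and divide the play into consecutive \emph{stages}. A stage ends at the first step at which the product of the factors $f\II_n(\omega_n)$ over its steps is at least $c$. Let $R_N$ be the number of stages completed by the end of step $N$. For $c=2$ this is the number of successive doublings of Sceptic II's capital.

For $\kappa>0$ set $T:=\ln\bigl(1+\frac{2\kappa}{1+\alpha}\bigr)$ and
\[
 G(t):=\frac{2\kappa}{1-\alpha}\left(\left(1-\frac{1+\alpha}{2\kappa}(e^t-1)\right)^{-\frac{1-\alpha}{1+\alpha}}-1\right),\qquad t<T.
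\]
This function is strictly increasing, with $G(0)=0$, $G'(0)=1$, and $G(T-)=\infty$. Hence there is a unique $\theta\in(0,T)$ such that
\begin{equation}\label{eq:theta}
 \int_\theta^T\frac{\dd t}{G(t)}=\ln\frac{c}{c-1}.
\end{equation}
The following is our main result; it is proved in Sect.~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $\alpha\in(-1,1)$, $\kappa>0$, and $c>1$. In the competitive testing protocol:
\begin{enumerate}
\item Sceptic I has a strategy guaranteeing, for all $N$,
\begin{equation}\label{eq:main}
 \ln\K\I_N\ge\theta R_N-\kappa H_N-(T-\theta).
\end{equation}
The strategy does not use Forecaster II's moves.
\item Let $\Omega=\{0,1\}$ and $\theta',A\in\mathbb R$. Suppose Sceptic I has a strategy guaranteeing
\[
 \ln\K\I_N\ge\theta'R_N-\kappa H_N-A
\]
for all $N$ on all plays with strictly positive forecasts. Then $\theta'\le\theta$. If $\theta'=\theta$, then $A\ge T-\theta$.
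\end{enumerate}
\end{theorem}

For the Hellinger distance the integral is elementary. With $k:=2\kappa$, the number $b:=e^\theta$ is the root in $(1,k+1)$ of
\[
 \left(1-\frac1b\right)b^{-1/k}=\left(1-\frac1c\right)\frac{k}{k+1}(k+1)^{-1/k}.
\]
For example, $c=2$ and $k=1$ give
\begin{equation}\label{eq:example}
 \K\I_N\ge\tfrac12\bigl(4-2\sqrt2\bigr)^{R_N+1}\exp\bigl(-H^{(0)}_N/2\bigr),
\end{equation}
and neither $4-2\sqrt2$ nor the leading factor can be increased.

Theorem~\ref{thm:main} contains the asymptotic result. Let Sceptic I raise his bet to $\infty$ on $E_n:=\{f\II_n=\infty\}$ whenever $P\I_n(E_n)=0$. This costs nothing, and the bets that we construct are strictly positive. Suppose $\K\II_N$ is unbounded and $H_\infty<\infty$. Then either $R_N\to\infty$ or $\omega_n\in E_n$ for some $n$. In the first case $\K\I_N\to\infty$ by \eqref{eq:main}. In the second, since $P\II_n(E_n)=0$, timidity makes $\K\I_N$ infinite from step $n$ on. Part~2 of Vovk's Theorem~1b, which dispenses with timidity, follows in the same way after removing his exceptional pair from $E_n$.

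There is also a two-sided consequence. For a Forecaster I against whom no Sceptic becomes rich, Vovk's upper and lower bounds on $\ln\K\II_N$ involve two different divergences, one with $\alpha<-1$ and one with $|\alpha|<1$. For doublings a single divergence is enough. Let Sceptic I mix the strategy behind \eqref{eq:example} with that of Part~2 of Theorem~\ref{thm:sets} below. On the plays where $\K\I_N$ stays bounded, Sceptic II can achieve $R_N\ge0.12\,H^{(0)}_N-O(1)$, and however he bets, $R_N\le3.16\,H^{(0)}_N+O(1)$. We do not claim that these two numerical constants are optimal.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put $\gamma:=(1-\alpha)/2\in(0,1)$ and, for $x\ge0$ and $t<T$,
\[
 \phi(x):=\frac{\gamma x+1-\gamma-x^\gamma}{\gamma(1-\gamma)},\qquad
 x(t):=\left(1-\frac{1-\gamma}{\kappa}(e^t-1)\right)^{-\frac1{1-\gamma}}.
\]
The function $\phi$ is convex, $\phi(1)=\phi'(1)=0$, and $G(t)=\frac\kappa\gamma(x(t)^\gamma-1)$. Differentiation shows that
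\begin{equation}\label{eq:dual}
 G(t)=\max_{x\ge0}\bigl((e^t-1)x-\kappa\phi(x)\bigr),\qquad G'(t)=e^tx(t),
\end{equation}
the maximum being attained at $x=x(t)$.

Define a continuous decreasing function $d:[0,\infty]\to[0,T]$ by $d(z):=0$ for $z\ge1$ and
\begin{equation}\label{eq:d}
 \int_{d(z)}^T\frac{\dd t}{G(t)}=\ln\frac1{1-z},\qquad 0\le z<1.
\end{equation}
Thus $d(0)=T$ and $d(1/c)=\theta$. Our potential is $W:=e^{-d}$. Its argument will be Sceptic II's capital as a fraction of his current target.

\begin{lemma}\label{lem:super}
Let $0<s<T$ and $a+s<T$. Then $G(a+s)-G(a)\ge G'(a)G(s)$ if $a\ge0$, and the opposite inequality holds if $a\le0$.
\end{lemma}

\begin{proof}
The expression in the outer parentheses in the definition of $x(t)$ is positive and concave in $t$. So $\ln G'(t)=t+\ln x(t)$ is convex, and it vanishes at $0$. Comparing its increments over $[a,a+r]$ and $[0,r]$, for $r\in[0,s]$, we get $G'(a+r)\ge G'(a)G'(r)$ if $a\ge0$, and the opposite inequality if $a\le0$. Integrate over $r\in[0,s]$.
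\end{proof}

\begin{lemma}\label{lem:tangent}
For $z\in(0,1)$ and $y\in[0,\infty]$,
\[
 G\bigl(d(z)-d(y)\bigr)\le\frac{G(d(z))}{1-z}\,(y-z).
\]
\end{lemma}

\begin{proof}
For $y\ge1$ this is clear, since $d(y)=0$. Let $y<1$, write $u:=d(z)\in(0,T)$, and consider
\[
 \Lambda(s):=\ln\bigl(G(u)-G(u-s)\bigr)+\int_s^T\frac{\dd t}{G(t)},\qquad s\in(0,T].
\]
This function is continuous, and for $s<T$
\[
 \Lambda'(s)=\frac{G'(u-s)}{G(u)-G(u-s)}-\frac1{G(s)}.
\]
By Lemma~\ref{lem:super} with $a:=u-s$, we have $\Lambda'(s)\le0$ for $s\le u$ and $\Lambda'(s)\ge0$ for $s\ge u$. Hence $\Lambda(d(y))\ge\Lambda(u)$. By \eqref{eq:d} this means
\[
 \frac{G(u)-G(u-d(y))}{1-y}\ge\frac{G(u)}{1-z},
\]
which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:step}
Let $P$ and $Q$ be probability measures, $z\in[0,1)$, and let $f:\Omega\to[0,\infty]$ satisfy $\int f\,\dd Q\le1$. Then
\[
 \int W(zf)\,\dd P\le W(z)\bigl(1+\kappa D^{(\alpha)}(P\para Q)\bigr).
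\]
\end{lemma}

\begin{proof}
The case $z=0$ is trivial, so let $z>0$. For all $p,q\ge0$ and $t<T$,
\[
 (e^t-1)p\le\kappa\,\frac{\gamma p+(1-\gamma)q-p^\gamma q^{1-\gamma}}{\gamma(1-\gamma)}+G(t)q.
\]
For $q>0$ this is \eqref{eq:dual} at $x=p/q$, and for $q=0$ it follows from $e^t-1<\kappa/(1-\gamma)$. Apply it to the densities of $P$ and $Q$ and to $t:=d(z)-d(zf)$, which takes values in $[d(z)-T,d(z)]\subset(-\infty,T)$. Integrating and using Lemma~\ref{lem:tangent},
\[
 \int\frac{W(zf)}{W(z)}\,\dd P-1
 \le\kappa D^{(\alpha)}(P\para Q)+\frac{zG(d(z))}{1-z}\int(f-1)\,\dd Q.
\]
The last term is nonpositive.
\end{proof}

\subsection{Proof of Part 1 of Theorem \ref{thm:main}}

Sceptic I keeps a number $z_n\in[0,1)$, starting from $z_0:=1/c$, and plays
\begin{equation}\label{eq:strategy}
 f\I_n:=\frac{W(z_{n-1}f\II_n)}{\int W(z_{n-1}f\II_n)\,\dd P\I_n}.
\end{equation}
This is a strictly positive bet, since $e^{-T}\le W\le1$. Put $y_n:=z_{n-1}f\II_n(\omega_n)$. By Lemma~\ref{lem:step},
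\[
 \ln f\I_n(\omega_n)\ge d(z_{n-1})-d(y_n)-\kappa D^{(\alpha)}(P\I_n\para P\II_n).
\]
Sum over $n$, using $d(z_0)=\theta$ and $d(z_N)\le T$. However $z_n$ is chosen at the end of step $n$, we obtain
\begin{equation}\label{eq:telescope}
 \ln\K\I_N\ge\sum_{n=1}^N\bigl(d(z_n)-d(y_n)\bigr)-\kappa H_N-(T-\theta).
\end{equation}
Now choose $z_n:=y_n$ if $y_n<1$, and $z_n:=1/c$ otherwise. The second case occurs exactly when a stage ends. The $n$th summand in \eqref{eq:telescope} is $0$ in the first case and $\theta$ in the second, which gives \eqref{eq:main}.

\subsection{Proof of Part 2 of Theorem \ref{thm:main}}

Sceptic II will repeatedly make long-shot bets that hit his target exactly, and the Forecasters will make the maximum in \eqref{eq:dual} attained.

Fix $\tau\in(\theta,T)$ and a large integer $\ell$. Let $\delta:=\ell^{-1}\int_\theta^\tau\dd t/G(t)$ and $q:=1-e^{-\delta}$. For $j=0,\dots,\ell$ define $t_j\in[\theta,\tau]$, $v_j$, and $p_j$ by
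\[
 \int_\theta^{t_j}\frac{\dd t}{G(t)}=j\delta,\qquad
 v_j:=1-\left(1-\frac1c\right)e^{j\delta},\qquad
 p_j:=q\,x(t_j).
\]
By \eqref{eq:theta}, $0<v_j\le v_0=1/c$. For large $\ell$, all $p_j$ lie in $(0,1)$.

An \emph{attempt} consists of at most $\ell$ steps, numbered $j=0,\dots,\ell-1$. At its step $j$ the moves are
\[
 P\I\{1\}=p_j,\quad P\II\{1\}=q,\quad f\II(1)=\frac1{v_j},\quad f\II(0)=\frac{v_{j+1}}{v_j}.
\]
Here $f\II$ is a bet against $P\II$ because $(1-q)(1-v_{j+1})=1-v_j$. After $j$ zeros Sceptic II's capital has been multiplied by $cv_j\le1$. At the first observation $1$ it has been multiplied by exactly $c$. The attempt then \emph{succeeds}, a stage ends, and a new attempt begins. An attempt \emph{fails} if it produces $\ell$ zeros.

Let $\Delta_j$ be the $\alpha$-divergence at step $j$ of an attempt, and put
\[
 w_j:=\prod_{i<j}(1-p_i)e^{-\kappa\Delta_i},\qquad
 a_\ell:=\sum_{j<\ell}w_jp_je^{-\kappa\Delta_j}.
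\]
Let $\nu$ be the step of the first failure or of the $L$th success, whichever comes first. The possible observations up to $\nu$ form a finite tree. Give it the probabilities announced by Forecaster I. For any strategy of Sceptic I the expectation of $\K\I_\nu$ is $1$. So the assumed guarantee implies
\[
 e^A\ge\mathbb E\exp(\theta'R_\nu-\kappa H_\nu)\ge w_\ell\sum_{i=0}^{L-1}\bigl(a_\ell e^{\theta'}\bigr)^i,
\]
where the $i$th term comes from $i$ successes followed by a failure. As $L$ is arbitrary, $a_\ell e^{\theta'}<1$ and
\begin{equation}\label{eq:renewal}
 w_\ell\le e^A\bigl(1-a_\ell e^{\theta'}\bigr).
\end{equation}

Now let $\ell\to\infty$ with $\tau$ fixed. Uniformly in $j$, we have $p_j=\delta x(t_j)+O(\delta^2)$ and
\[
 \Delta_j=q\phi(x(t_j))+(1-q)\phi\left(\frac{1-p_j}{1-q}\right)=\delta\phi(x(t_j))+O(\delta^2).
\]
By \eqref{eq:dual}, $x(t)+\kappa\phi(x(t))=G'(t)-G(t)$. The points $t_j$ are equally spaced for the measure $\dd t/G(t)$, so Riemann sums give
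\[
 \ln w_j=-\int_\theta^{t_j}\frac{G'(t)-G(t)}{G(t)}\,\dd t+O(\delta)
 =\ln\frac{G(\theta)}{G(t_j)}+t_j-\theta+O(\delta).
\]
With $\eta:=G(\theta)/G(\tau)$, it follows that $w_\ell\to\eta e^{\tau-\theta}$ and
\[
 a_\ell\to\int_\theta^\tau\frac{G(\theta)}{G(t)}e^{t-\theta}\cdot e^{-t}G'(t)\,\frac{\dd t}{G(t)}=e^{-\theta}(1-\eta).
\]
Thus \eqref{eq:renewal} becomes
\[
 \eta e^{\tau-\theta}\le e^A\bigl(1-(1-\eta)e^{\theta'-\theta}\bigr).
\]
The left-hand side is positive and $\eta\to0$ as $\tau\to T$, so $\theta'\le\theta$. If $\theta'=\theta$, the inequality reads $\tau-\theta\le A$, and we let $\tau\to T$.

\section{The rate of growth of Sceptic I's capital in terms of Sceptic II's capital}\label{sec:rate}

We now return from the number of doublings to the capital itself. By Proposition~\ref{prop:no}, a bound must involve one more quantity, and we use the largest realized jump of Sceptic II's record capital. Put $M_N:=\max_{0\le n\le N}\K\II_n$ and, while this is finite, $\rho_n:=M_n/M_{n-1}$.

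Let $m>0$, $j\ge1$, and $h\ge1$. A play is \emph{of type $(m,j,h)$ at step $N$} if
\[
 e^m\le M_N<\infty,\qquad\max_{n\le N}\rho_n\le e^j,\qquad H_N\le h.
\]
This restricts neither the likelihood ratios nor the values of Sceptic II's bets at unrealized observations. Set
\[
 s:=\frac{m}{jh},\qquad V:=\min\left\{m,\ \frac mj\ln s\right\}.
\]

\begin{theorem}\label{thm:rate}
There is a constant $C$, depending only on $\alpha$, such that:
\begin{enumerate}
\item Sceptic I has a single strategy guaranteeing
\[
 \ln\K\I_N\ge\left(1-C\frac{\ln\ln s}{\ln s}\right)V
\]
for all $N$ and all $(m,j,h)$ with $s\ge C$ such that the play is of type $(m,j,h)$ at step $N$.
\item If $\Omega=\{0,1\}$ and $s\ge C$, his opponents can ensure, with strictly positive forecasts, that at step $N=\lceil m/j\rceil$ the play is of type $(m,j,h)$, $\K\II_N=e^m$, and
\[
 \ln\K\I_N\le\left(1+\frac C{\ln s}\right)V.
\]
\end{enumerate}
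\end{theorem}

For example, suppose $H_\infty<\infty$ and $M_N\to\infty$ through finite values. If the jumps $\rho_n$, $n\le N$, do not exceed $\ln M_N$, Sceptic I achieves $\K\I_N\ge M_N^{1-o(1)}$, and so loses nothing to first order. If they do not exceed $(\ln M_N)^a$ for some $a>1$, he achieves $M_N^{1/a-o(1)}$. By Part~2, no larger exponent can be guaranteed uniformly over the plays of these types.

The theorem rests on an explicit inequality for the record capital with capped jumps,
\[
 S_N(c):=\sum_{n=1}^N\ln\min(\rho_n,c).
\]

\begin{proposition}\label{prop:capped}
For any $k>0$ and $c>1$, Sceptic I has a strategy guaranteeing, whenever $M_N<\infty$,
\[
 \ln\K\I_N\ge\left(1-c\,\frac{1+\ln(k+1)}k\right)S_N(c)-\frac k2H^{(0)}_N-\ln(k+1).
\]
\end{proposition}

\begin{proof}
Use Sect.~\ref{sec:proof} with $\alpha=0$ and $\kappa=k/2$. Then $T=\ln(k+1)$ and $1/G(t)=1/(e^t-1)-1/k$, so \eqref{eq:d} becomes
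\begin{equation}\label{eq:W}
 (1-W(z))\,W(z)^{1/k}=a(1-z),\qquad a:=\frac k{k+1}(k+1)^{-1/k},
\end{equation}
for $z\in[0,1]$. Hence $W(z)\le1-a+az$. Differentiating \eqref{eq:W} on $(0,1)$, where $1/(k+1)<W<1$, gives
\[
 W'\,W^{1/k}\left(1-\frac{1-W}{kW}\right)=a,
\]
so $W'\ge a$. Therefore, for $z\in[1/c,1)$,
\begin{equation}\label{eq:elasticity}
 \frac{zW'(z)}{W(z)}\ge\frac{az}{1-a+az}\ge\frac a{a+c(1-a)}\ge1-c(1-a)\ge\lambda,
\end{equation}
where $\lambda:=1-c(1+\ln(k+1))/k$. The last step uses $1-a\le\frac1{k+1}+\frac{\ln(k+1)}k$.

Let Sceptic I play \eqref{eq:strategy} with $z_n:=\K\II_n/(cM_n)$, and with $z_n:=0$ if $M_n=\infty$. Suppose $M_n<\infty$. If $\rho_n=1$, then $z_n=y_n$. If $\rho_n>1$, then $z_n=1/c$ and $y_n=\rho_n/c$. In both cases \eqref{eq:elasticity} gives $d(z_n)-d(y_n)\ge\lambda\ln\min(\rho_n,c)$. Now apply \eqref{eq:telescope}.
\end{proof}

\subsection{Proof of Part 1 of Theorem \ref{thm:rate}}

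For each integer $i\ge5$, Sceptic I allots the fraction $5/(i(i+1))$ of his initial capital to the strategy of Proposition~\ref{prop:capped} with $k=2^i$ and $c=c_i:=2^i/i^2$. These fractions sum to $1$, and his capital is the corresponding weighted sum \citep[Lemma~3]{V09}; he stops betting if it becomes infinite. For $i\ge5$, both $1+\ln(2^i+1)$ and $\ln(i(i+1)/5)$ are at most $i$. Also $H^{(0)}_N\le2H_N$ by \eqref{eq:compare}. Hence, for all $i\ge5$ at once,
\begin{equation}\label{eq:mixture}
 \ln\K\I_N\ge\left(1-\frac1i\right)S_N(c_i)-2^iH_N-2i.
\end{equation}

Let the play be of type $(m,j,h)$ at step $N$, with $s$ large, and put $r:=m/j$. Then $V=r\min(j,\ln s)\ge r\ge s$. Choose $i$ so that $2^i\le s/\ln s<2^{i+1}$. Then $c_i\le s$ and $\ln c_i=\ln s-O(\ln\ln s)$. As $0\le\ln\rho_n\le j$,
\[
 S_N(c_i)\ge\min\left(1,\frac{\ln c_i}j\right)\sum_{n=1}^N\ln\rho_n
 \ge r\min(j,\ln c_i)\ge\frac{\ln c_i}{\ln s}\,V.
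\]
Furthermore, $1/i=O(1/\ln s)$, $2^iH_N\le r/\ln s\le V/\ln s$, and $2i=O(\ln s)=O(V/\ln s)$. All implied constants are absolute. Substitution in \eqref{eq:mixture} completes the proof.

\subsection{Proof of Part 2 of Theorem \ref{thm:rate}}

Again let $r:=m/j\ge s$, so that $N=\lceil r\rceil\le(1+1/s)r$. Use the play from the proof of Proposition~\ref{prop:no}, with $q_n:=e^{-m/N}$ and $p_n:=\max(q_n,h/(BN))<1$. By \eqref{eq:allin} it is of type $(m,j,h)$ at step $N$, with $\K\II_N=e^m$, and
\[
 \ln\K\I_N\le\min\left\{m,\ N\ln\frac{BN}h\right\}
 \le\left(1+\frac1s\right)\left(1+\frac{\ln(2B)}{\ln s}\right)V.
\]

\section{Forecasts that are sets of probability measures}\label{sec:sets}

A forecaster need not price every bet; interval forecasts (see, e.g., \citealt{CB}) and forecasts of the mean are common examples. So let the Forecasters announce nonempty sets $\A\I_n$ and $\A\II_n$ of probability measures. A \emph{bet against} a set $\A$ is a measurable $f:\Omega\to[0,\infty]$ with $\int f\,\dd P\le1$ for all $P\in\A$. The rest of the protocol is unchanged.

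Vovk's conversion strategy multiplies $f\II_n$ by the likelihood ratio of the two forecasts, which is no longer available. The strategy \eqref{eq:strategy} does not need it. The cumulative divergence now splits into two quantities:
\[
 \underline H_N:=\sum_{n=1}^N\inf_{P\in\A\I_n}\inf_{Q\in\A\II_n}D^{(\alpha)}(P\para Q),\qquad
 \overline H_N:=\sum_{n=1}^N\sup_{P\in\A\I_n}\inf_{Q\in\A\II_n}D^{(\alpha)}(P\para Q).
\]
Both equal $H_N$ for one-element sets. Call a set \emph{regular} if it is convex and all its elements are absolutely continuous with respect to one probability measure.

\begin{theorem}\label{thm:sets}
In the protocol with set-valued forecasts:
\begin{enumerate}
\item Part~1 of Theorem~\ref{thm:main}, Part~1 of Theorem~\ref{thm:rate}, and Proposition~\ref{prop:capped} hold with $\overline H_N$ in place of $H_N$.
\item If the forecasts are regular, the Sceptics have a joint strategy guaranteeing, for all $N$,
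\[
 \ln\K\I_N+\ln\K\II_N\ge\tfrac14\underline H^{(0)}_N
 \quad\text{and}\quad
 \ln\K\II_N\le(R_N+1)\ln(4c).
\]
\item If the forecasts are regular, Sceptic II and Reality have a joint strategy guaranteeing, for all $N$,
\[
 \K\I_N\le2\quad\text{and}\quad\ln\K\II_N\ge\tfrac14\overline H^{(0)}_N-1.
\]
\end{enumerate}
\end{theorem}

Parts 2 and 3 use a bounded variant of the tests between convex sets of \citet{LC} and \citet{Bir}. We include its proof.

\begin{lemma}\label{lem:test}
Let $\A\I$ and $\A\II$ be regular, and let $\Delta$ be the infimum of $D^{(0)}(P\para Q)$ over $P\in\A\I$ and $Q\in\A\II$. There are bets $f\I$ against $\A\I$ and $f\II$ against $\A\II$, with values in $(0,4]$, such that $f\I f\II\ge e^{\Delta/4}$ everywhere.
\end{lemma}

\begin{proof}
Let the probability measure $\mu$ dominate both sets. The set $\mathcal F$ of all $f\in L^2(\mu)$ with $\frac12\le f\le2$ is convex and weakly compact. The function
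\[
 \Psi(f;P,Q):=\int f^{-1}\,\dd P+\int f\,\dd Q
\]
is affine in $(P,Q)$. In $f\in\mathcal F$ it is convex and, by bounded convergence, norm-continuous; hence it is weakly lower semicontinuous.

Given $P$ and $Q$ with densities $p$ and $q$, let $f$ be $\sqrt{p/q}$ truncated to $[\frac12,2]$, with $0/0:=1$. Then
\[
 p+q-p/f-qf\ge\tfrac12(\sqrt p-\sqrt q)^2.
\]
Indeed, without truncation the left-hand side is $(\sqrt p-\sqrt q)^2$. If $p\ge4q$, the difference of the two sides is $\sqrt{pq}-\frac32q\ge0$, and the case $q\ge4p$ is symmetric. So $\min_f\Psi(f;P,Q)\le2-\Delta/4$ for all $P\in\A\I$ and $Q\in\A\II$.

The minimax theorem of \citet{Fan} allows us to interchange $\min_f$ and $\sup_{P,Q}$ for a function that is convex and lower semicontinuous on a compact convex set in the first argument, and concave in the second. It yields $f$ with values in $[\frac12,2]$ such that
\[
 a:=\sup_{P\in\A\I}\int f^{-1}\,\dd P,\qquad b:=\sup_{Q\in\A\II}\int f\,\dd Q
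\]
satisfy $a+b\le2-\Delta/4$. Then $a,b\ge\frac12$ and $ab\le(1-\Delta/8)^2\le e^{-\Delta/4}$. Take $f\I:=1/(af)$ and $f\II:=f/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
For Part~1, replace the denominator in \eqref{eq:strategy} by its supremum over $\A\I_n$. Lemma~\ref{lem:step} applies to every $P\in\A\I_n$ and $Q\in\A\II_n$. Taking the infimum over $Q$ and then the supremum over $P$ gives \eqref{eq:telescope} with $\overline H_N$. The remaining arguments are unchanged.

For Part~2, the Sceptics play the bets of Lemma~\ref{lem:test}. This gives the first inequality. Since $f\II_n\le4$, each completed stage multiplies $\K\II$ by less than $4c$ and the unfinished one by less than $c$. This gives the second.

For Part~3, Sceptic II chooses $P_n\in\A\I_n$ attaining the $n$th supremum in $\overline H^{(0)}_N$ to within $2^{-n}$. Lemma~\ref{lem:test}, applied to $\{P_n\}$ and $\A\II_n$, gives a bet $g_n$ against $P_n$ and his move $f\II_n$. Let $L_n:=\prod_{i\le n}g_i(\omega_i)$, with $L_0:=1$. Reality chooses $\omega_n$ so that
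\[
 \K\I_{n-1}f\I_n(\omega_n)+L_{n-1}g_n(\omega_n)\le\K\I_{n-1}+L_{n-1}.
\]
She can do so because the $P_n$-integral of the left-hand side does not exceed the right-hand side. Thus $\K\I_N+L_N\le2$, while $\ln L_N+\ln\K\II_N\ge\frac14(\overline H^{(0)}_N-1)$. Finally, $\ln2+\frac14<1$.
\end{proof}

Call Forecaster II timid in this protocol if, for each $n$, every measurable set that is null for all of $\A\II_n$ is null for all of $\A\I_n$.

\begin{corollary}
Fix a sequence of regular forecasts in which Forecaster II is timid. Sceptic I has a strategy guaranteeing that $\K\II_N\to\infty$ implies $\K\I_N\to\infty$ if and only if $\overline H_\infty<\infty$.
\end{corollary}

\begin{proof}
Sufficiency follows from Part~1 of Theorem~\ref{thm:sets}, with the sets $\{f\II_n=\infty\}$ treated as in Sect.~\ref{sec:main}. Necessity follows from Part~3 and \eqref{eq:compare}.
\end{proof}

\section{A quantitative criterion of absolute continuity}

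Let $\Omega$ be a Borel space, and let $\mathbb P\I$ and $\mathbb P\II$ be probability measures on $\Omega^\infty$. The Forecasters announce their regular conditional distributions for $\omega_n$ given $\omega_1,\dots,\omega_{n-1}$. Fix a measurable strategy for Sceptic II.

\begin{corollary}
With $\theta$ and $T$ as in Theorem~\ref{thm:main}, for every $u>0$,
\[
 \mathbb P\I\bigl\{\exists N:\ \theta R_N\ge\kappa H_N+T-\theta+u\bigr\}\le e^{-u}.
\]
\end{corollary}

\begin{proof}
The strategy \eqref{eq:strategy} is measurable, so $\K\I$ is a nonnegative $\mathbb P\I$-martingale starting from $1$. By \eqref{eq:main} it reaches $e^u$ on the event in question. Apply Ville's inequality.
\end{proof}

Suppose $\mathbb P\I$ is locally absolutely continuous with respect to $\mathbb P\II$, and let $\K\II$ be the likelihood ratio process. By the corollary, this process doubles only finitely often, and so is bounded, $\mathbb P\I$-almost surely on $\{H_\infty<\infty\}$. This yields the sufficient condition for $\mathbb P\I\ll\mathbb P\II$ of \citet{KLS}. The corollary adds that the excess of the number of doublings over $\kappa H_N/\theta$ has an exponential tail, uniformly in time and over all pairs of measures. By Proposition~\ref{prop:no}, no uniform tail bound in terms of $H_N$ is possible for the likelihood ratio itself.

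\end{document}
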